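# Unbiasedness in High Breakdown Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a regression method that minimizes an arbitrary function of the residual distribution can be unbiased (Fisher consistent) for every non-negative heteroscedasticity factor and still have a positive breakdown point. Let the error $\eta$ take both signs and have a twice continuously differentiable density that decays polynomially together with its derivatives. We prove that the best breakdown point which an unbiased method can guarantee over all non-degenerate designs, with leverage points allowed, is either $0$ or $1/2$. It is $1/2$ exactly when, for some $\theta$, the function $z\mapsto \mathrm E\log|\eta+z|+\theta\,\mathrm P[\eta+z>0]$ has a unique and non-degenerate global minimum at $0$. An explicit S-estimator then attains this value. For methods based on absolute residuals, the error must in addition be symmetric. Uni-modality is not necessary: for the equal mixture of $N(-b,1)$ and $N(b,1)$ the threshold is $b=1.3069\ldots$ rather than $b=1$.

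**Key words** Regression – Unbiasedness – Fisher consistency – Breakdown point – Heteroscedasticity – S-estimator – Logarithmic potential

## 1 Introduction

Least median of squares regression [8] and S-estimation [9] minimize a function of the residuals and withstand almost one half of outliers. Extending a result of [2], Tasche [11] proved that least quantile regression is unbiased under heteroscedasticity if the error density is continuous, symmetric, and uni-modal. He showed by examples that neither shape condition can simply be dropped. Least squares and least mean absolute deviation (MAD) regression need only a centering condition, and he read this contrast as a trade-off between two kinds of robustness. This leaves open whether the shape conditions are a weakness of one method or a price that every residual-based method must pay for resistance to outliers.

We answer this question for smooth, two-signed errors with polynomially decaying densities. Our main result (Theorem 1) covers all functions of the residual distribution, with no continuity, monotonicity, or scale equivariance assumed. If a condition on the logarithmic potential of the error holds, some S-estimator is strictly unbiased and has breakdown point $1/2$. If it fails, every unbiased method has breakdown point $0$ in the model where the regressor is distributed like the error, even a method built for that particular error distribution.

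For methods that increase with the absolute residuals, the failure occurs at every non-degenerate design, and it occurs for every skewed error in our class (Theorem 2). Thus symmetry is an unavoidable price for the usual methods, whereas uni-modality is not.

The earlier results known to us treat particular families of estimators. Freedman and Diaconis [4] found symmetric multi-modal errors for which redescending M-estimators of location are inconsistent, and Mizera [6] studied how studentization repairs this. Fasano et al. [3] proved Fisher consistency of S- and MM-slopes, for suitable losses, when the errors are uni-modal, possibly skewed, and independent of the regressors. Baldauf and Santos Silva [1] showed that one popular robust estimator is inconsistent for the conditional mean under skewed heteroscedastic errors. A general class of residual-based estimates, close to our monotone class, was introduced by Yohai and Zamar [13] to study maximum bias.

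Two ideas come from other fields. The reduction in Section 4 reuses a small catalyst many times and then separates by a linear functional, a pattern familiar from ordered monoids [5]. The construction in Section 5 is a multiplicative version, uniform in a shift parameter, of the fact that heavy-tailed independent noise turns an inequality between means into stochastic dominance ([7], building on [10]).

## 2 Residual decision functions

In [11], a regression method is a decision function $d(Y,Z)$ which rates a candidate $Z$ for the response $Y$. We consider the case where $d(Y,Z)$ depends only on the distribution of $Y-Z$.

**Definition 1** *A* residual decision function *is any map $D$ from the probability distributions on $\mathbb R$ to $[-\infty,\infty]$. We write $D(\xi)$ for its value at the law of $\xi$.*

*(i) $D$ is* absolute *if $D(\xi)$ depends only on the law of $|\xi|$. It is* monotone *if $D(\xi)\le D(\xi')$ whenever $|\xi|$ is stochastically no larger than $|\xi'|$.*

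*(ii) $D$ is* unbiased *for the error $\eta$ if*
$$D(Z+H\eta)\ \ge\ D(H\eta)\tag{1}$$
*for all $(Z,H)$ independent of $\eta$ with $H\ge0$. It is* strictly unbiased *if, moreover, (1) is strict whenever $H>0$ a.s. and $\mathrm P[Z\ne0]>0$.*

Inequality (1) is the form of unbiasedness proved in Theorem 1 of [11], except that we let $H$ vanish. For weakly continuous $D$ this makes no difference.

*Example 1* The least quantile, least trimmed squares, least MAD, and least squares criteria are monotone, hence absolute. Regression quantiles, rank and entropy criteria, and criteria $\inf_cD(\xi-c)$ with the intercept profiled out are residual decision functions that in general are not absolute. □

*Example 2 (S-scales)* Let $\rho$ be continuous, with $\rho(0)=0$ and $\rho(\pm\infty)=1$, and non-decreasing in $|x|$ on each half-line. We do not require $\rho$ to be even. Its S-scale is
$$D_\rho(\xi)=\inf\{s>0:\ \mathrm E\rho(\xi/s)\le1/2\}.\qquad\square$$

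**Definition 2** *An $\eta$-model is the law $P$ of a pair $(X,Y)\in\mathbb R^k\times\mathbb R$ with $Y=X^\top\beta_0+H\eta$, where $(X,H)$ is independent of $\eta$, $H>0$, and $\mathrm P[X^\top b=0]=0$ for all $b\ne0$. We denote by $P_\eta$ the model in which $X$ and $Y$ are independent copies of $\eta$.*

*The* breakdown point *$\varepsilon^*(D,P)$ is the supremum of those $\varepsilon\in[0,1]$ for which some ball has the following property. For every law $Q$ on $\mathbb R^{k+1}$, the set of minimizers of $\beta\mapsto D(Y-X^\top\beta)$ under $(1-\varepsilon)P+\varepsilon Q$ is non-empty and lies in the ball. We put $\sup\emptyset=0$.*

The following facts are standard. We include the proof because $\rho$ need not be even.

**Lemma 1** *Let $\eta$ have a density and let $P$ be an $\eta$-model. Then $\varepsilon^*(D,P)\le1/2$ for every $D$, with equality for every S-scale. If*
$$\mathrm E\rho(z+h\eta)>\mathrm E\rho(h\eta)\qquad\text{for all } z\ne0,\ h>0,\tag{2}$$
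*then $D_\rho$ is strictly unbiased for $\eta$.*

*Proof* Let $P^b$ be the law of $(X,Y+X^\top b)$. For $\varepsilon\ge1/2$, both $(P+P^b)/2$ and $(P+P^{-b})/2$ are contaminations of $P$, and their sets of minimizers differ by the shift $b$. This gives the upper bound.

For $s>0$ we have $D_\rho(\xi)\le s$ if and only if $\mathrm E\rho(\xi/s)\le1/2$. Given $\varepsilon<1/2$, choose $s$ with $(1-\varepsilon)\mathrm E\rho(H\eta/s)+\varepsilon\le1/2$. Then $\beta_0$ has criterion value at most $s$ for every $Q$. As $\|\beta\|\to\infty$, the expression $(1-\varepsilon)\mathrm E_P\rho((Y-X^\top\beta)/s)$ tends to $1-\varepsilon>1/2$. So the criterion exceeds $s$ outside a ball that does not depend on $Q$. Its sublevel sets are closed, so minimizers exist, and they lie in this ball.

Finally, conditioning on $(Z,H)$ in (2) gives $\mathrm E\rho((Z+H\eta)/s)\ge\mathrm E\rho(H\eta/s)$ for all $s$, and hence (1). If $H>0$, then $s=D_\rho(H\eta)$ is positive and the right-hand side equals $1/2$ there. The inequality is strict unless $Z=0$ a.s. □

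## 3 High Breakdown Regression

We use two levels of smoothness.

**(A)** The error $\eta$ has a continuous density $f$ with $f(x)\le C(1+|x|)^{-1-\delta}$ for some $\delta\in(0,1]$, and $\tau=\mathrm P[\eta<0]\in(0,1)$.

We call $\eta$ *regular* if, in addition, $f\in C^2$ and $|f^{(j)}(x)|\le C(1+|x|)^{-1-j-\delta}$ for $j=1,2$. All finite mixtures of normal or Student densities are regular. Define
$$U(z)=\mathrm E\log|\eta+z|-\mathrm E\log|\eta|,\qquad V(z)=\mathrm P[\eta+z>0]-\mathrm P[\eta>0].$$
For regular $\eta$, both functions are twice continuously differentiable. The decisive condition is the following.

**(L)** There is $\theta\in\mathbb R$ with $U(z)+\theta V(z)>0$ for all $z\ne0$ and $U''(0)+\theta V''(0)>0$.

**Theorem 1** *For regular $\eta$ the following are equivalent.*

*(i) Some residual decision function is unbiased for $\eta$ and has a positive breakdown point at $P_\eta$.*

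*(ii) Some S-scale is strictly unbiased for $\eta$ and has breakdown point $1/2$ at every $\eta$-model.*

*(iii) Condition (L) holds.*

**Theorem 2** *For regular $\eta$ the following are equivalent.*

*(i) Some absolute decision function is unbiased for $\eta$ and has a positive breakdown point at $P_\eta$.*

*(ii) Some monotone decision function is unbiased for $\eta$ and has a positive breakdown point at some $\eta$-model.*

*(iii) For all small $a>0$, the S-scale with $\rho(x)=|x|^a/(1+|x|^a)$ is strictly unbiased for $\eta$ and has breakdown point $1/2$ at every $\eta$-model.*

*(iv) The density $f$ is symmetric, $U(z)>0$ for all $z\neq0$, and $\int(f(0)-f(x))\,x^{-2}\,dx>0$.*

*Remark 1*

(i) The scale in Theorem 2 (iii) is the median of $|\xi|/W$, where $W$ is independent of $\xi$ and has distribution function $t^a/(1+t^a)$. So whenever any monotone method works, least median regression works after a random rescaling of the residuals.

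(ii) The losses we construct depend on $f$, in the symmetric case only through the admissible range of $a$. They have a cusp at $0$, and we make no claim about efficiency.

(iii) The negative statements concern contamination by leverage points and methods that see only the residual distribution. Deepest regression, which also uses the regressors directly, is not covered and has a positive breakdown point [12]. □

The proofs pass through a linear problem. We call $\rho:\mathbb R\setminus\{0\}\to\mathbb R$ an *admissible loss* if it is bounded and non-constant, satisfies $|\rho(cx)-\rho(x)|\le C|\log c|$ for all $c>0$, and
$$\mathrm E\rho(z+h\eta)\ \ge\ \mathrm E\rho(h\eta)\qquad\text{for all } z\in\mathbb R,\ h>0.\tag{3}$$
No monotonicity is required.

**Proposition 1** *Assume (A), and let $D$ be unbiased for $\eta$.*

*(a) If $\varepsilon^*(D,P_\eta)>0$, there is an admissible loss. If $D$ is absolute, the loss can be taken even.*

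*(b) If $D$ is monotone and $\varepsilon^*(D,P)>0$ for some $\eta$-model $P$, there is an even admissible loss.*

**Proposition 2** *Assume (A), and let $\rho$ be an admissible loss. Then $U+\theta V\ge0$ for some $\theta$. If $\eta$ is regular, (L) holds. If in addition $\rho$ is even, $f$ is symmetric.*

**Proposition 3** *If $\eta$ is regular and (L) holds, then some $\rho$ as in Example 2 satisfies (2). If $f$ is also symmetric, one may take $\rho(x)=|x|^a/(1+|x|^a)$ with any sufficiently small $a>0$.*

*Proof of Theorems 1 and 2* In Theorem 1, Propositions 1 and 2 give (i)⇒(iii). Proposition 3 and Lemma 1 give (iii)⇒(ii), and (ii)⇒(i) is trivial.

If $f$ is symmetric, then $U$ is even and $V$ is odd, so (L) holds if and only if it holds with $\theta=0$. Two integrations by parts give $U''(0)=\int(f(0)-f(x))x^{-2}dx$. Hence Theorem 2 (iv) means symmetry together with (L). Propositions 1 and 2 show that each of (i) and (ii) implies (iv). Proposition 3 and Lemma 1 give (iv)⇒(iii), which implies (i) and (ii). □

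## 4 Reduction to Bounded Losses

In this section we assume (A) and prove Proposition 1. We identify densities with measures and write $\langle m\rangle$ for total mass. For $c\ne0$ put $\varphi_c(x)=\varphi(x/c)/|c|$.

Let $\mathcal B$ be the Banach space of continuous functions on $\mathbb R\setminus\{0\}$ with finite norm
$$\|\varphi\|=\int_0^\infty s_\varphi(r)\,dr,\qquad s_\varphi(r)=\max_{r\le|x|\le2r}|\varphi(x)|.$$
Point evaluations and the integral are continuous on $\mathcal B$, and $\|\varphi_c\|=\|\varphi\|$. Since compactly supported functions are dense, $c\mapsto\varphi_c$ is norm continuous. By (A), all translates of $f$ belong to $\mathcal B$.

Let $\mathcal M\subset\mathcal B$ be the cone of scale mixtures $m=\int f_h\,\pi(dh)$, with $\pi$ a finite measure on $(0,\infty)$. Note that $\|m\|\le\|f\|\langle m\rangle$. Let $\mathcal K$ be the convex cone generated by the functions $f_h(\cdot-z)-f_h$, for $z\in\mathbb R$ and $h>0$. In the *absolute case* we add to $\mathcal K$ all odd functions in $\mathcal B$.

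**Lemma 2** *There is $C_0$ such that for each $\varphi\in\mathcal B$ some $m\in\mathcal M$ satisfies $\langle m\rangle\le C_0\|\varphi\|$ and $|\varphi|\le m_c$ for all $c\in[1/2,2]$.*

*Proof* The density $f$ is positive on an interval in each half-line. By compactness, some $m^0\in\mathcal M$ is at least $2$ on $\{1/2\le|x|\le4\}$. Then $m^0_c\ge1$ on $\{1\le|x|\le2\}$ for $c\in[1/2,2]$. Put $m=(\log2)^{-1}\int_0^\infty s_\varphi(r)\,m^0_r\,dr$. Its mass is $\|\varphi\|\langle m^0\rangle/\log2$, and
$$m_c(x)\ge\frac1{\log2}\int_{|x|/2}^{|x|}s_\varphi(r)\,\frac{dr}r\ge|\varphi(x)|.\qquad\square$$

**Lemma 3** *If there is no admissible loss (in the absolute case, no even one), then $f_s-f_t\in\overline{\mathcal K}$ for all $s,t>0$.*

*Proof* Otherwise the Hahn–Banach theorem gives $\Lambda\in\mathcal B^*$ with $\Lambda\ge0$ on $\mathcal K$ and $\Lambda(f_s)<\Lambda(f_t)$. Let $W$ have a smooth density $w$ with compact support in $(0,\infty)$, and set $\rho(x)=\Lambda(w_x)$. Then $\rho$ is bounded, and
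$$|\rho(cx)-\rho(x)|\le\|\Lambda\|\,\|w_c-w\|\le C|\log c|.$$
For $q\in\mathcal B$, the Bochner integrals $\int q(x)\,w_x\,dx$ and $\mathrm E\,q_W$ agree pointwise. Hence $\int\rho\,q=\mathrm E\Lambda(q_W)$. The cone $\mathcal K$ is invariant under positive dilations, so (3) follows. If $W$ is concentrated close to $1$, then $\int\rho f_s<\int\rho f_t$, so $\rho$ is not constant. In the absolute case $\Lambda$ annihilates the odd function $w_x-w_{-x}$, so $\rho$ is even. This is a contradiction. □

The next lemma turns this approximate linear relation into a chain of exact comparisons. This is why no continuity of $D$ is needed.

**Lemma 4** *Let $D$ be unbiased (and absolute, in the absolute case), and let $f_s-f_t\in\overline{\mathcal K}$. Let $p,\gamma>0$, $\omega\in\mathcal M$, and $u\ge\gamma$ satisfy $p+\langle\omega\rangle+u=1$. Then there is $J\in\mathcal M$ with $\langle J\rangle\le\gamma$ and*
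$$D\big(pf_t+\omega+u\delta_0\big)\ \le\ D\big(pf_s+\omega+J+(u-\langle J\rangle)\delta_0\big).$$

*Proof* Write
$$p(f_s-f_t)=A'-A+o+\varphi,\qquad A=\sum_ic_if_{h_i},\quad A'=\sum_ic_if_{h_i}(\cdot-z_i).$$
Here the sums are finite, $c_i\ge0$, and $\|\varphi\|\le\gamma/(2C_0)$. The function $o$ is odd, and it is zero outside the absolute case. Necessarily $\int\varphi=0$. By Lemma 2 choose $m\in\mathcal M$ with $|\varphi|\le m$ and $\langle m\rangle\le\gamma/2$. Then $\nu=\varphi+m$ is non-negative and has mass $\langle m\rangle$.

Choose $N$ with $\langle A\rangle/N\le\gamma/2$. For $j=0,\dots,N$ define
$$\mu_j=\Big(1-\frac jN\Big)pf_t+\frac jN(pf_s+m)+\frac AN+\omega+\Big(u-\frac{\langle A\rangle+j\langle m\rangle}N\Big)\delta_0 .$$
Each $\mu_j$ is the law of $H\eta$ for some $H\ge0$, and
$$\mu_{j+1}-\mu_j=\big(A'-A+\nu-\langle\nu\rangle\delta_0+o\big)/N.$$
Let $Z=z_i$ on the event, of probability $c_i/N$, that produces the component $c_if_{h_i}/N$ of $\mu_j$. On a part of $\{H=0\}$ of probability $\langle\nu\rangle/N$, let $Z$ have law proportional to $\nu$. Put $Z=0$ elsewhere. Then $Z+H\eta$ has law $\mu_{j+1}-o/N$. The odd term does not affect the law of the absolute value, so (1) gives $D(\mu_j)\le D(\mu_{j+1})$.

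Likewise, $\mu_0$ arises from $pf_t+\omega+u\delta_0$ by spreading part of the atom into $A/N$. So $D(pf_t+\omega+u\delta_0)\le D(\mu_0)\le D(\mu_N)$. This is the assertion with $J=m+A/N$. □

*Proof of Proposition 1* Suppose that no loss of the required kind exists, so that Lemmas 3 and 4 apply. Fix $\varepsilon\in(0,1)$ and $R>0$. We construct a contamination under which some coefficient outside the ball of radius $R$ is at least as good as every coefficient in the ball. The set of minimizers is then empty or not contained in the ball. Hence the breakdown point is $0$.

*(a)* Put $p=1-\varepsilon$, and choose $\gamma\in(0,\varepsilon/2]$ with $2C_0\|f\|\gamma\le\varepsilon/2$. Under $P_\eta$, the residual at $\beta=-t$ has density $f*f_t$. We have
$$\|f*f_t-f_t\|=\|f_{1/t}*f-f\|\to0\qquad(t\to\infty).$$
Indeed, $f_{1/t}*f\to f$ uniformly, and $f_{1/t}*f\le C'(1+|x|)^{-1-\delta}$ for $t\ge1$.

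By Lemma 2 we can fix $t\ge2R$ and $\omega\in\mathcal M$ with $\langle\omega\rangle\le\gamma$ such that
$$\nu_0=pf_t+\omega-p\,f*f_t\ \ge\ 0 .$$
Note that $\langle\nu_0\rangle=\langle\omega\rangle$. Set $u=\varepsilon-\langle\omega\rangle\ge\varepsilon/2$, and take $J$ from Lemma 4 with $s=1$. Lemma 2 gives $\lambda\in\mathcal M$ of mass at most $2C_0\|f\|\gamma\le u$ with $\omega+J\le\lambda_c$ for all $c\in[1/2,2]$. Enlarge $\lambda$ within $\mathcal M$ so that $\langle\lambda\rangle=u$.

Let $\varepsilon Q$ be the image of $\nu_0$ under $y\mapsto(0,y)$ plus the image of $\lambda$ under $y\mapsto(-y/t,y)$. The contaminated residual law at $-t$ is exactly $pf_t+\omega+u\delta_0$. At a point $\beta$ with $|\beta|\le R$ it is
$$p\,\mathrm{Law}(\eta-\beta X)+\nu_0+\lambda_c,\qquad c=1+\beta/t\in[1/2,3/2].$$
This law arises from $pf+\omega+J+(u-\langle J\rangle)\delta_0$ by a shift $Z$ as in (1). Shift the component $pf$ by $-\beta X$, and spread the atom into the non-negative measure $\nu_0+\lambda_c-\omega-J$, whose mass is $u-\langle J\rangle$. By Lemma 4 and (1), the coefficient $-t$ is at least as good as $\beta$.

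*(b)* Put $\gamma=\varepsilon/4$, $p=1-3\gamma$, and $u=2\gamma$. Let $e_k$ be the last unit vector and $\beta^*=(R+1)e_k$. The outliers will be $(Te_k,(R+1)T)$, with a positive random variable $T$ chosen below. Their residual is $0$ at $\beta^*$, and it is at least $T$ at every $\beta$ with $\|\beta\|\le R$.

Let $\xi=|Y-X^\top\beta^*|$ under $P$. Choose $r_0>0$ with $\mathrm P[\xi>r_0]\le\gamma/2$, and let $q$ be a median of $|\eta|$. With $\eta'$ an independent copy of $\eta$, take twice the law of $\xi\eta'/q$ restricted to $\{\xi>r_0\}$, and enlarge it to some $\omega\in\mathcal M$ of mass $\gamma$. Then $\omega(|x|>r)\ge\mathrm P[\xi>r]$ for $r\ge r_0$.

Choose $t$ with $\mathrm P[t|\eta|\le r_0]\le\gamma$. The law $\mu'=pf_t+\omega+u\delta_0$ has $\mu'(|x|>r)\ge1-\varepsilon$ for $r<r_0$. So in absolute value it stochastically dominates the contaminated residual at $\beta^*$.

Since $f$ is bounded and $H>0$, there is $r_1>0$ with $\mathrm P[|Y-X^\top\beta|\le r_1]\le\gamma$ for all $\beta$. Choose $s$ with $\mathrm P[s|\eta|>r_1]\le\gamma$. Lemma 4 gives $D(\mu')\le D(\mu'')$, where
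$$\mu''=pf_s+\omega+J+(u-\langle J\rangle)\delta_0 .$$
This law has an atom of at least $\gamma$ at $0$, and $\mu''(|x|>r_1)\le3\gamma<\varepsilon$. We can therefore choose $T>r_1$ with $\varepsilon\,\mathrm P[T>r]\ge\mu''(|x|>r)$ for all $r\ge r_1$.

For $\|\beta\|\le R$, the contaminated absolute residual exceeds any $r<r_1$ with probability at least $1-\gamma$. It thus stochastically dominates the absolute value under $\mu''$. By monotonicity, $\beta^*$ is at least as good as $\beta$. □

In (b), an intercept coordinate can be left intact. Add a fixed vector to $Te_k$, increase $T$ by a constant, and keep the outliers on the hyperplane of $\beta^*$.

## 5 Bounded Losses and the Logarithmic Potential

For a bounded function $\rho$ write
$$d_z(x)=f(x-z)-f(x),\qquad \Delta(z,h)=\int\rho(hx)\,d_z(x)\,dx .$$
Then (3) says that $\Delta\ge0$. We also use the weight $\varpi(t)=\max(t,1/t)^{\delta/2}$, which satisfies $\varpi(tt')\le\varpi(t)\varpi(t')$.

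**Lemma 5** *Assume (A), and let $\rho$ be admissible. There are sequences $S_j\to0$ and $T_j\to\infty$ along which $\rho(S_j\,\cdot)$ and $\rho(T_j\,\cdot)$ converge pointwise to constants $c_0<c_\infty$. Moreover, for some $\theta$ and all $z$,*
$$\int_0^\infty\Delta(z,h)\,\frac{dh}h=(c_\infty-c_0)\big(U(z)+\theta V(z)\big).\tag{4}$$

*Proof* We first note that a bounded continuous function $\rho^*$ on $\mathbb R\setminus\{0\}$ whose $\Delta$ vanishes identically is constant. Indeed, $\mathrm E\rho^*(z+h\eta)=\mathrm E\rho^*(h\eta)$ for all $z$ and $h$, and the left side tends to $\rho^*(z)$ as $h\to0$ for $z\neq 0$.

Define
$$\Phi_T(x)=\int_1^{|x|}\rho(Tv\operatorname{sgn}x)\,\frac{dv}v,\qquad B(S,T)=\int_S^T\big(\rho(v)-\rho(-v)\big)\frac{dv}v .$$
By Fubini's theorem,
$$\int_S^T\Delta(z,h)\frac{dh}h=B(S,T)\,V(z)+\int(\Phi_T-\Phi_S)\,d_z .\tag{5}$$
Since $|\Phi_T(x)|\le\|\rho\|_\infty\big|\log|x|\big|$, the last term is bounded in $S<T$ for each $z$. The left side is non-negative and $V$ takes both signs, so $B$ is bounded. Hence $\Delta(z,\cdot)$ is integrable with respect to $dh/h$. Being Lipschitz in $\log h$, it tends to $0$ as $h\to0$ and as $h\to\infty$.

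By the Arzelà–Ascoli theorem, choose $S_j$ and $T_j$ so that $\rho(S_j\,\cdot)$, $\rho(T_j\,\cdot)$, and $B(S_j,T_j)$ converge. Both limit functions have $\Delta\equiv0$, so they are constants $c_0$ and $c_\infty$. With $B_\infty=\lim B(S_j,T_j)$, equation (5) becomes
$$\int_0^\infty\Delta(z,h)\frac{dh}h=(c_\infty-c_0)U(z)+B_\infty V(z).$$
As $U(z)\to\infty$ for $|z|\to\infty$ and $V$ is bounded, $c_\infty\ge c_0$. Equality would force $B_\infty=0$ and $\Delta\equiv0$, so $\rho$ would be constant. □

**Lemma 6** *Let $\rho$ be as in Lemma 5, and let $\int_0^\infty\varpi|k|<\infty$. If $\int_0^\infty\rho(ht)k(t)\,dt=0$ for all $h>0$, then $k=0$ a.e.*

*Proof* Put $r(v)=\rho(e^v)$. Let $\mathcal N$ be the set of functions $g$ with $\int e^{\delta|v|/2}|g(v)|\,dv<\infty$ for which $y\mapsto\int r(y+v)g(v)\,dv$ is constant.

For $g\in\mathcal N$, the constant equals both $c_0\int g$ and $c_\infty\int g$. So $\int g=0$ and the constant is $0$. The primitive $g_1(v)=\int_{-\infty}^vg$ then satisfies the same integrability condition. The function $y\mapsto\int r(v)g_1(v-y)\,dv$ has derivative $0$, so $g_1\in\mathcal N$. By induction, all moments of $g$ vanish. Its Fourier transform is analytic in a strip, so $g=0$. Apply this to $g(v)=e^vk(e^v)$. □

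From now on $\eta$ is regular. We note that
$$U+\theta V\ge0\quad\Longrightarrow\quad f(0)>0.\tag{6}$$
For if $f(0)=0$, then $V''(0)=-f'(0)=0$, and $U''(0)=\int\log|x|\,f''(x)\,dx=-\int f(x)x^{-2}dx<0$.

When $f(0)>0$, define two signed kernels on $(0,\infty)$ by
$$\kappa_+(y)=f'(-y)/f(0),\qquad\kappa_-(y)=-f'(y)/f(0).$$
Both have integral $1$. Their first moments are $\tau/f(0)$ and $(1-\tau)/f(0)$, respectively. For integrable $d$ on $\mathbb R$, define the function $\Sigma d$ on $(0,\infty)$ by requiring, for all bounded $\psi$,
$$\int_0^\infty\psi(t)\,\Sigma d(t)\,dt=\int_{\mathbb R}\int_0^\infty\psi(|x|y)\,\kappa_{\operatorname{sgn}x}(y)\,d(x)\,dy\,dx .$$
We need three properties of this operator:
$$\Sigma f'=0,\qquad\int\varpi\,|\Sigma d|\le C\int\varpi(|x|)\,|d(x)|\,dx,\tag{7}$$
$$f(0)\int t\,\Sigma d(t)\,dt=\int\ell\,d,\qquad\text{where }\ell(x)=\tau x^++(1-\tau)x^- .\tag{8}$$
The first holds because the two half-lines contribute the multiplicative convolution of $\kappa_+$ and $\kappa_-$ with opposite signs. The second follows from the submultiplicativity of $\varpi$. The third holds whenever $\int|x|\,|d(x)|\,dx<\infty$, by the values of the first moments.

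*Proof of Proposition 2* By (4), $U+\theta V\ge0$. Let $\eta$ be regular, so that $f(0)>0$ by (6). Since $\Delta(\cdot,h)$ is minimal at $0$, we have $\int\rho(hx)f'(x)\,dx=0$. This means
$$\int_0^\infty\rho(hy)\,\kappa_-(y)\,dy=\int_0^\infty\rho(-hy)\,\kappa_+(y)\,dy\qquad\text{for all }h>0.\tag{9}$$
If $\rho$ is even, Lemma 6 gives $\kappa_+=\kappa_-$, and $f$ is symmetric.

It remains to prove the strict inequalities in (L). Let $d$ be either $d_z$ or $f''$. We claim that
$$\int\rho(hx)\,d(x)\,dx=0\ \text{ for all }h>0\quad\Longrightarrow\quad\int\ell\,d=0.\tag{10}$$
Replace $h$ by $hy$, integrate against $\kappa_+(y)$, and use (9) on $\{x<0\}$. This gives $\int\rho(ht)\,\Sigma d(t)\,dt=0$ for all $h$. Lemma 6 and (7) yield $\Sigma d=0$, and (8) proves the claim. Regularity supplies the integrability needed in both cases.

Suppose that $U(z)+\theta V(z)=0$ for some $z\ne0$. Then $\Delta(z,\cdot)\equiv0$ by (4), so $\int\ell\,d_z=0$. But integration by parts gives $\int\ell\,d_z=\int_0^zV(y)\,dy$. This is positive, because $V$ is non-decreasing with $V(0)=0$ and $V'(0)=f(0)>0$.

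Suppose next that $U''(0)+\theta V''(0)=0$. As $z\to0$, the non-negative quotient $2\Delta(z,h)/z^2$ tends to $\int\rho(hx)f''(x)\,dx$, which is continuous in $h$. By (4) and Fatou's lemma, this limit vanishes for all $h$. Then (10) gives $0=\int\ell f''=f(0)$, again a contradiction. □

*Proof of Proposition 3* By (6), $f(0)>0$. For $0<a\le\delta/4$ put $F_a(t)=t^a/(1+t^a)$, and define
$$\rho(x)=\int_0^\infty F_a(|x|y)\,\kappa_{\operatorname{sgn}x}(y)\,dy,\qquad\rho(0)=0.\tag{11}$$
This function is continuous and tends to $1$ at $\pm\infty$. The logistic density $w(v)=\frac d{dv}F_a(e^v)$ satisfies $|(\log w)'|\le a$. Therefore
$$\big|w(v+v')/w(v)-1\big|\le e^{a|v'|}-1.\tag{12}$$
In particular, for small $a$ and all $v$,
$$\frac d{dv}\rho(\pm e^v)\ge w(v)\Big(1-\int\big(e^{a|\log y|}-1\big)|\kappa_\pm(y)|\,dy\Big)>0 .$$
So $\rho$ is as in Example 2.

Set $\psi_h(t)=(F_a(ht)-F_a(h))/w(\log h)$. Integrating (12) gives
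$$|\psi_h(t)-\log t|\le Ca\,\varpi(t),\tag{13}$$
with $C$ independent of $a$, $h$, and $t$. Let $e_\pm=\int\log y\,\kappa_\pm(y)\,dy$ and $l(x)=\log|x|+e_{\operatorname{sgn}x}$. We prove $\Delta(z,h)>0$ separately for large and for bounded $z\neq0$.

*Large $z$.* Put $\tilde\rho_h(x)=(\rho(hx)-F_a(h))/w(\log h)$. By (13), $|\tilde\rho_h(x)-l(x)|\le Ca\,\varpi(|x|)$. Let $[x]_N$ denote $x$ clipped to $[-N,N]$. Choose first $N$ and then $M$, both independent of $a$, such that
$$\mathrm E\,l([\eta+z]_N)\ge\mathrm E\,l(\eta)+1\qquad\text{for }|z|>M.$$
This is possible because the left side tends to $\log N+e_\pm$ as $z\to\pm\infty$. The expectations $\mathrm E\varpi(|\eta|)$ and $\mathrm E\varpi(|[\eta+z]_N|)$ are bounded uniformly in $z$. By the monotonicity of $\rho$, for $|z|>M$,
$$\frac{\Delta(z,h)}{w(\log h)}\ge\mathrm E\tilde\rho_h([\eta+z]_N)-\mathrm E\tilde\rho_h(\eta)\ge1-C'a .$$

*Bounded $z$.* By (7), $\Sigma d_z=\Sigma(d_z+zf')$. Taylor's formula then gives
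$$\int\varpi\,|\Sigma d_z|\le C_Mz^2\qquad\text{for }|z|\le M.$$
Further, $\int\Sigma d_z=0$ and
$$\int\log t\;\Sigma d_z(t)\,dt=U(z)+(e_+-e_-)V(z).$$
The last expression is therefore $O(z^2)$. Since $V'(0)>0$, only one value of $\theta$ makes $U+\theta V$ stationary at $0$. So $e_+-e_-$ is the $\theta$ of (L). By (L), $U+\theta V\ge c_Mz^2$ on $[-M,M]$ for some $c_M>0$. Hence (13) gives
$$\frac{\Delta(z,h)}{w(\log h)}=\int\psi_h\,\Sigma d_z\ \ge\ (c_M-CC_Ma)\,z^2 .$$

For small $a$, both lower bounds are positive for all $h$. This proves (2).

If $f$ is symmetric, replace both kernels $\kappa_\pm$ by the unit mass at $1$. Then $\Sigma d(t)=d(t)+d(-t)$, so (7) remains true, and (11) becomes $\rho(x)=F_a(|x|)$. The argument is otherwise unchanged. □

## 6 Multi-modal and Skewed Errors

We first locate the threshold in a family of mixtures.

*Example 3 (Normal mixtures)* Let $\eta$ be the equal mixture of $N(-b,1)$ and $N(b,1)$, which is uni-modal exactly for $b\le1$. For standard normal $\zeta$, the derivative of $x\mapsto\mathrm E\log|\zeta+x|$ is the Hilbert transform
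$$g(x)=e^{-x^2/2}\int_0^xe^{t^2/2}\,dt,\qquad g'(x)=1-xg(x).$$
At a positive zero of $g'$ we have $g''=-g<0$. So $g'$ changes sign exactly once on $(0,\infty)$, at $b^*=1.3069\ldots$. We claim that (L) holds if and only if $b<b^*$.

Since $U''(0)=g'(b)$ and $V''(0)=0$, condition (L) fails for $b\ge b^*$. Let $0\le b<b^*$, and put
$$u(z)=g(b+z)-g(b-z)=2U'(z),\qquad v(z)=g(b+z)+g(b-z).$$
Clearly $u(z)>0$ for positive $z\ge b$. Moreover,
$$u'=2-bv-zu,\qquad v'=-bu-zv,\qquad u'(0)=2g'(b)>0.$$
If $u$ had a first zero $z_1\in(0,b)$, then $v$ would decrease on $[0,z_1]$. This would give $u'(z_1)=2-bv(z_1)>u'(0)>0$, which is impossible. So $U$ increases on $(0,\infty)$, and the claim follows.

For $1<b<b^*$, least quantile regression is biased at every level $\alpha$. To see this, pick $z$ with $f(z)>f(0)$. Let $(Z,H)=(hz,h)$ with a fixed positive probability below $1-\alpha$, let $(Z,H)=(0,1)$ otherwise, and take $h$ large. In this same range of $b$, the S-scale of Theorem 2 is strictly unbiased and has breakdown point $1/2$. For $b\ge b^*$, every unbiased residual decision function has breakdown point $0$ at $P_\eta$. □

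In particular, no residual decision function is unbiased for all symmetric errors, or even for all symmetric normal mixtures, and has a positive breakdown point at all the corresponding models. The tolerance of least MAD and least squares regression for arbitrary error shapes cannot be combined with resistance to leverage points.

*Example 4* The bimodal densities in Example 4 of [11] satisfy (A) and are even and Lipschitz, with exponential tails. On $[-1,1]$ they have the form $f(x)=f(0)+c|x|$ with $c>0$. As $z\downarrow0$,
$$U'(z)=\int_0^\infty\frac{f(x-z)-f(x+z)}x\,dx=-2cz\log(1/z)+O(z).$$
So $U(z)=U(-z)<0$ for small $z>0$. Since $V$ is odd, $U+\theta V\ge0$ fails for every $\theta$. By Propositions 1 and 2, every residual decision function that is unbiased for one of these errors has breakdown point $0$ at $P_\eta$. □

Replacing $\eta$ by $\eta-q$ changes the target from $X^\top\beta_0$ to the conditional quantile $X^\top\beta_0+Hq$. For an error with no centre of symmetry, Theorem 2 rules out absolute methods at every quantile level. With asymmetric losses, some quantiles can always be recovered.

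**Proposition 4** *For every regular $\eta$ there are uncountably many $q$ such that $\eta-q$ is regular and satisfies (L). If $\eta$ is normal, every $q$ has this property.*

*Proof* Put $G_\theta(q)=\mathrm E\log|\eta-q|+\theta\,\mathrm P[\eta>q]$. Condition (L) for $\eta-q$ says that, for some $\theta$, the point $q$ is the unique global minimizer of $G_\theta$ and $G_\theta''(q)>0$.

Minimizers exist for each $\theta$. The argument for (6) shows that $f(q)>0$ at each of them, so $\eta-q$ is regular. On $\{f>0\}$ define the $C^1$ function $\Theta=G_0'/f$. A minimizer satisfies $\theta=\Theta(q)$ and $G_\theta''(q)=f(q)\Theta'(q)$. By Sard's theorem, for almost every $\theta$ all minimizers are non-degenerate.

The concave function $\theta\mapsto\min G_\theta$ is differentiable outside a countable set. Where it is differentiable, all minimizers share the value $\mathrm P[\eta>q]$, and so they coincide because $f(q)>0$. Different values of $\theta$ give different $q$, since $\theta=\Theta(q)$. This proves the first assertion.

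For the standard normal density, $\Theta(q)=\sqrt{2\pi}\int_0^qe^{t^2/2}dt$ has a positive derivative, and $G_\theta'=f\cdot(\Theta-\theta)$. So each $q$ is the unique, non-degenerate minimizer for $\theta=\Theta(q)$. Other normal laws follow by shifting and scaling. □

## References

1. M. Baldauf and J. M. C. Santos Silva. On the use of robust regression in econometrics. *Econom. Lett.*, 114(1):124–127, 2012.
2. P. L. Davies. Aspects of robust linear regression. *Ann. Statist.*, 21(4):1843–1899, 1993.
3. M. V. Fasano, R. A. Maronna, M. Sued, and V. J. Yohai. Continuity and differentiability of regression M functionals. *Bernoulli*, 18(4):1284–1309, 2012.
4. D. A. Freedman and P. Diaconis. On inconsistent M-estimators. *Ann. Statist.*, 10:454–461, 1982.
5. T. Fritz. Resource convertibility and ordered commutative monoids. *Math. Structures Comput. Sci.*, 27(6):850–938, 2017.
6. I. Mizera. On consistent M-estimators: tuning constants, unimodality and breakdown. *Kybernetika*, 30(3):289–300, 1994.
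7. L. Pomatto, P. Strack, and O. Tamuz. Stochastic dominance under independent noise. *J. Polit. Econ.*, 128(5):1877–1900, 2020.
8. P. J. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.*, 79(388):871–880, 1984.
9. P. J. Rousseeuw and V. Yohai. Robust regression by means of S-estimators. In *Robust and nonlinear time series analysis*, volume 26 of *Lecture Notes in Statistics*, pages 256–272. Springer, New York, 1984.
10. I. Z. Ruzsa and G. J. Székely. *Algebraic probability theory*. Wiley, 1988.
11. D. Tasche. Unbiasedness in least quantile regression. Preprint, Technische Universität München, revision of September 6, 2001.
12. S. Van Aelst and P. J. Rousseeuw. Robustness of deepest regression. *J. Multivariate Anal.*, 73(1):82–106, 2000.
13. V. J. Yohai and R. H. Zamar. A minimax-bias property of the least α-quantile estimates. *Ann. Statist.*, 21(4):1824–1842, 1993.
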